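\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\rA}{\mathbf{A}}

\begin{document}
\begin{frontmatter}

\title{Summing the Probabilities of Extensions in Probabilistic Argumentation: Sharp Bounds and Extremal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a probabilistic argument graph, arguments appear independently, and each set $E$ of arguments has a probability $p(E^\sigma)$ of being an extension under a semantics $\sigma$. These probabilities need not add up to one: their sum is the expected number of extensions. Its maximum is known when all $n$ arguments are certain, but averaging those bounds over the possible worlds loses an exponential factor. In this paper, we give sharp bounds for uncertain arguments.
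First, under stable and preferred semantics, we prove that for every assignment of probabilities the sum is maximized by a disjoint union of cliques.
Second, under complete semantics, if no probability exceeds $\rho>0$, then the sum is at most $\gamma(\rho)^n$, where $\gamma(\rho)=\max_k(1+k\rho-k\rho(1-\rho)^{k-1})^{1/k}$. This bound is attained whenever a maximizing $k$ divides $n$, and we determine all cases of equality.
Third, for graphs without self-attacks and with equal probabilities, we determine for every $n$ the minimum probability that a stable extension exists. It is attained by regular or almost regular tournaments.
As a consequence, the induced subgraphs of an argument graph have altogether at most $81^{n/5}$ preferred and $44^{n/4}$ complete extensions, and neither base can be lowered.
\end{abstract}

\end{frontmatter}

\section{Introduction}
In Dung's theory \cite{Dung}, a debate is a directed graph of arguments and attacks, and a semantics selects its extensions, the positions that one can reasonably hold. A \textit{probabilistic argument graph} (PrAG) adds uncertainty about which arguments take part \cite{Li,Hunter}. Each argument appears independently with a given probability. The semantics then assigns to each set $E$ the probability $p(E^\sigma)$ that $E$ is a $\sigma$-extension of the subgraph that appears.

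Liao, Xu and Huang \cite{Liao} studied these numbers one at a time. They characterized the subgraphs having a given extension $E$, and obtained formulas for $p(E^\sigma)$ in which the main role is played by the \textit{remaining arguments}, those outside $E$ that are not in conflict with $E$. In their running example, five sets have a positive probability of being preferred, and the five probabilities add up to $1.4$. There is no contradiction, since a subgraph may have several extensions. But the observation suggests looking at all the numbers together.

\begin{description}
\item[Intuitive question] How far from $1$ can the sum $\sum_E p(E^\sigma)$ be?
\end{description}

The sum is the expected number of extensions, so it measures how many positions an uncertain debate leaves open. When all $n$ arguments are certain, its maximum is known. There are at most $3^{n/3}$ stable or preferred extensions \cite{BS13,Dunne}, in line with the theorem of Moon and Moser \cite{MM}. There are at most $3^{n/2}$ complete extensions, as conjectured by Baumann and Strass \cite{BS15} and proved by Ulbricht \cite{Ulbricht}. If every argument has probability $\rho$, applying these results to each subgraph gives the bounds
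\begin{equation}\label{eq-avg}
(1-\rho+3^{1/3}\rho)^n \qquad\mbox{and}\qquad (1-\rho+3^{1/2}\rho)^n
\end{equation}
respectively. However, the subgraphs of one graph cannot all be extremal at once. This leads to the following problems.

\begin{description}
\item[Research problem 1] How large can the sum be under stable, preferred and complete semantics, and which graphs make it largest?
\item[Research problem 2] Under stable semantics, where extensions may fail to exist, how small can the sum be if no argument attacks itself?
\end{description}

Our answers are as follows.
\begin{itemize}
\item Under stable and preferred semantics, for arbitrary probabilities, the maximum is attained by a disjoint union of cliques (Proposition \ref{p-pr}). Hence the sum is at most $\beta_0^{\,m}$, where $m$ is the expected number of arguments and the base $\beta_0\approx1.463$ is optimal (Proposition \ref{p-beta}).
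\item Under complete semantics, if all probabilities are at most $\rho>0$, the sum is at most $\gamma(\rho)^n$, where
\[
\gamma(\rho)=\max_{k\geq1}\bigl(1+k\rho-k\rho(1-\rho)^{k-1}\bigr)^{1/k}.
\]
Equality holds exactly when all probabilities equal $\rho$ and the graph is a disjoint union of cliques whose sizes attain this maximum (Proposition \ref{p-co}). The bound $3^{n/2}$ is the case $\rho=1$, and is not used in the proof.
\item Without self-attacks and with equal probabilities, regular or almost regular tournaments minimize the sum under stable semantics. They even minimize the probability that a stable extension exists. For unequal probabilities below $1$, we give the best possible lower bound in terms of the probability that no argument appears (Proposition \ref{p-min}).
\end{itemize}

Section 2 fixes the notation. Section 3 solves an extremal problem about sets of remaining arguments, from which Section 4 derives the upper bounds. Section 5 deals with the second research problem. Section 6 draws computational consequences, Section 7 discusses related work, and Section 8 concludes.

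\section{Preliminaries}
\subsection{Classical abstract argumentation}
An \textit{argument graph} is a pair $G=(A,R)$, where $A$ is a finite set of arguments and $R\subseteq A\times A$ is the attack relation. Throughout, $n=|A|\geq1$. For $E\subseteq A$, let $E^-$ be the set of arguments attacking some member of $E$, and $E^+$ the set of arguments attacked by some member of $E$. As in \cite{Liao}, the set of \textit{remaining arguments} is
\[
I(E)=A\setminus(E\cup E^+\cup E^-).
\]
For a single argument we write $v^-$, $v^+$ and $I(v)$. The subgraph induced by $X\subseteq A$ is $G_{\downarrow X}$.

\begin{definition}
A set $E$ is conflict-free if $E\cap E^+=\emptyset$, and it defends $v$ if $v^-\subseteq E^+$. A conflict-free set $E$ is
\begin{itemize}
\item admissible ($ad$) if it defends all its members;
\item complete ($co$) if its members are exactly the arguments it defends;
\item grounded ($gr$) if it is the least complete set;
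\item preferred ($pr$) if it is a maximal admissible set;
\item stable ($st$) if $E\cup E^+=A$.
\end{itemize}
The set of $\sigma$-extensions of $G$ is denoted $\Ext_\sigma(G)$.
\end{definition}

Stable extensions are preferred, and preferred extensions are complete \cite{Dung}. The graph with no arguments has the single extension $\emptyset$. The number of extensions of a disjoint union of graphs is the product of the numbers for its parts.

\begin{definition}
The conflict graph of $G$ is the simple undirected graph on $A$ in which two distinct arguments are adjacent if at least one attacks the other. The clique union of a partition $\Part$ of $A$ is the argument graph in which $u$ attacks $v$ if and only if $u\neq v$ and they lie in the same block.
\end{definition}

\subsection{Probabilistic abstract argumentation}
A PrAG is a triple $G^p=(A,R,p)$ with $p:A\to[0,1]$. Let $\rA$ be the random set that contains each $v\in A$ independently with probability $p(v)$. Then $p(E^\sigma)=\Pr[E\in\Ext_\sigma(G_{\downarrow\rA})]$. For $X\subseteq A$, put
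\[
P(X)=\prod_{v\in X}p(v),\qquad Q(X)=\prod_{v\in X}(1-p(v)),\qquad \mu(X)=\sum_{v\in X}p(v).
\]
We use the convention $0^0=1$.

\begin{definition}
The total mass of $G^p$ under $\sigma$ is
\[
M_\sigma(G^p)=\sum_{E\subseteq A}p(E^\sigma)=\mathbb{E}\,|\Ext_\sigma(G_{\downarrow\rA})|.
\]
\end{definition}

Several extreme values are immediate. We always have $M_{gr}=1$. The graph without attacks gives the maximum $\prod_v(1+p(v))$ of $M_{ad}$ and the minimum $1$ of $M_{co}$ and $M_{pr}$. If all arguments attack themselves, we get the minimum $1$ of $M_{ad}$ and the minimum $Q(A)$ of $M_{st}$.

\begin{example}\label{ex-clique}
Suppose that exactly $j$ arguments of a clique appear. If $j\leq1$, there is one stable, one preferred and one complete extension. If $j\geq2$, the stable and the preferred extensions are the $j$ singletons, and $\emptyset$ is the only further complete extension. So, for the clique union of $\Part$,
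\begin{eqnarray}
M_{st}=M_{pr}&=&\prod_{K\in\Part}\bigl(\mu(K)+Q(K)\bigr),\label{eq-clpr}\\
M_{co}&=&\prod_{K\in\Part}\Bigl(1+\sum_{v\in K}p(v)\bigl(1-Q(K\setminus\{v\})\bigr)\Bigr).\label{eq-clco}
\end{eqnarray}
\end{example}

\section{Extremal graphs with respect to remaining arguments}
For a conflict-free set $E$, it holds that $p(E^{st})=P(E)\,Q(E^-\setminus E^+)\,Q(I(E))$ \cite{Fazzinga,Liao}. If attacks are mutual, the middle factor is $1$. In this section we maximize the sum of the resulting expressions. We include an extra parameter $\lambda$, which will be needed for complete semantics.

Let $H$ be a simple undirected graph on $A$. Write $N[S]$ for the set consisting of $S$ and all neighbours of its members. If $H$ is the conflict graph of $G$, then $A\setminus N[S]=I(S)$.

\begin{definition}
For $p:A\to[0,1]$ and $\lambda>0$, let
\[
Z_\lambda(H,p)=\sum_{S\ \mathrm{independent\ in}\ H}\lambda^{|S|}\,P(S)\,Q(A\setminus N[S]).
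\]
\end{definition}

We use symmetrization, in the manner of Zykov \cite{Zykov} and of Moon and Moser \cite{MM}: one group of vertices is turned into copies of another. The point is to choose the direction of copying with odds given by the expected sizes of the two groups. This works even when all the probabilities are different.

\begin{proposition}\label{p-sym}
For all $H$, $p$ and $\lambda>0$,
\begin{equation}\label{eq-sym}
Z_\lambda(H,p)\leq\max_{\Part}\prod_{K\in\Part}\bigl(\lambda\mu(K)+Q(K)\bigr),
\end{equation}
where $\Part$ ranges over the partitions of $A$. If $0<p(v)<1$ for all $v$, then equality implies that $H$ is a disjoint union of cliques.
\end{proposition}

\begin{proof}
If $H$ is a disjoint union of cliques with vertex sets $\Part$, then $Z_\lambda(H,p)$ is the product in (\ref{eq-sym}). Both sides of (\ref{eq-sym}) are continuous in $p$. So it suffices to assume $0<p(v)<1$ for all $v$, and to show that any other graph $H$ fails to maximize $Z_\lambda(\cdot,p)$.

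Such a graph has adjacent vertices $x,y$ with $N[x]\neq N[y]$. Put
\[
X=\{v\mid N[v]=N[x]\},\quad Y=\{v\mid N[v]=N[y]\},\quad D=A\setminus(X\cup Y).
\]
The sets $X$ and $Y$ are disjoint, and $X\cup Y$ is a clique. Let $H_x$ agree with $H$ inside $D$ and inside $X\cup Y$, and let every vertex of $X\cup Y$ have exactly the neighbours $N[x]\cap D$ in $D$. Define $H_y$ likewise. With $a=\mu(X)$ and $b=\mu(Y)$, we claim that
\begin{equation}\label{eq-mix}
(a+b)\,Z_\lambda(H,p)<a\,Z_\lambda(H_x,p)+b\,Z_\lambda(H_y,p).
\end{equation}

First, consider the independent sets meeting $X\cup Y$. In each of the three graphs, they meet it in exactly one vertex. Put
\[
C_x=\sum_{T}\lambda^{|T|+1}P(T)\,Q\bigl(D\setminus(N[x]\cup N[T])\bigr),
\]
where $T$ ranges over the independent subsets of $D\setminus N[x]$, and define $C_y$ likewise. These sets contribute $aC_x+bC_y$ in $H$, $(a+b)C_x$ in $H_x$, and $(a+b)C_y$ in $H_y$. Hence they contribute equally to both sides of (\ref{eq-mix}).

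Second, consider an independent set $S\subseteq D$. In each graph, its term is the positive number $\lambda^{|S|}P(S)Q(D\setminus N[S])$ times the following factor.
\begin{center}
\begin{tabular}{lccc}
\hline
In $H$, $S$ contains a neighbour of & $H$ & $H_x$ & $H_y$\\
\hline
each of $x$ and $y$ & $1$ & $1$ & $1$\\
neither & $Q(X)Q(Y)$ & $Q(X)Q(Y)$ & $Q(X)Q(Y)$\\
$y$ only & $Q(X)$ & $Q(X)Q(Y)$ & $1$\\
$x$ only & $Q(Y)$ & $1$ & $Q(X)Q(Y)$\\
\hline
\end{tabular}
\end{center}
The first two rows contribute equally to both sides. In the third row, the right side minus the left side is a positive multiple of
\[
b\,(1-Q(X))-a\,Q(X)\,(1-Q(Y)).
\]
We have $b\geq1-Q(Y)>0$ by the union bound. We also have $1-Q(X)>aQ(X)$, because
\[
(1+a)\,Q(X)\leq\prod_{v\in X}(1+p(v))(1-p(v))<1.
\]
So the difference is positive. The fourth row is symmetric.

Finally, some vertex $w$ lies in exactly one of $N[x]$ and $N[y]$. It belongs to $D$, and $S=\{w\}$ falls in one of the last two rows. This proves (\ref{eq-mix}), so $H_x$ or $H_y$ has a larger value than $H$.\qed
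\end{proof}

\section{Maximal total mass of probabilistic argumentation}
\subsection{Stable and preferred semantics}
Under these two semantics, Proposition \ref{p-sym} applies with $\lambda=1$. We combine it with the familiar fact that distinct preferred extensions are in conflict (see \cite{Dunne}).

\begin{proposition}\label{p-pr}
Let $G^p$ be a PrAG and $\sigma\in\{st,pr\}$. Then
\[
M_\sigma(G^p)\leq\max_{\Part}\prod_{K\in\Part}\bigl(\mu(K)+Q(K)\bigr).
\]
The clique union of a maximizing partition attains the bound. If $n\geq2$ and $0<p(v)<1$ for all $v$, no other graph attains it.
\end{proposition}

\begin{proof}
Let $H$ be the conflict graph of $G$, and let $X\subseteq A$. Each preferred extension of $G_{\downarrow X}$ lies in a maximal independent set of $H_{\downarrow X}$. Two distinct ones cannot lie in the same such set, since their union would then be admissible. So $|\Ext_\sigma(G_{\downarrow X})|$ is at most the number of maximal independent sets of $H_{\downarrow X}$.

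An independent set $S$ of $H$ is a maximal independent set of $H_{\downarrow\rA}$ exactly when all of $S$ appears and none of $A\setminus N[S]$ appears. Taking expectations gives $M_\sigma(G^p)\leq Z_1(H,p)$. The bound now follows from Proposition \ref{p-sym}, and it is attained by (\ref{eq-clpr}).

Suppose that equality holds, $n\geq2$ and $0<p(v)<1$ for all $v$. Then $H$ is a disjoint union of cliques, which form a maximizing partition. This partition has no block $\{v\}$: such a block has factor $1$, and merging it into another block $K$ raises the factor of $K$ by $p(v)(1-Q(K))>0$. Moreover, every $X$ has positive probability, so the comparison in the first paragraph is an equality for every $X$. For an edge $\{u,v\}$ of $H$, this says that $G_{\downarrow\{u,v\}}$ has two $\sigma$-extensions. Hence $u$ and $v$ attack each other, and neither attacks itself. As every argument lies on an edge, $G$ is the clique union of the partition.\qed
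\end{proof}

\begin{example}
The running example of \cite{Liao} has four arguments with probabilities $0.5$, $0.8$, $0.4$ and $0.5$, and $M_{pr}=1.4$. For these probabilities the best partition has a single block. So the largest mass that any attack relation can give is $2.2+0.03=2.23$.
\end{example}

To obtain explicit bounds, define for $0<\rho\leq1$
\[
\beta(\rho)=\max_{k\geq1}\bigl(k\rho+(1-\rho)^k\bigr)^{1/k},\qquad
\beta_0=\max_{x>0}\,(x+e^{-x})^{1/x}\approx1.463,
\]
where $k$ is an integer and $x$ is real. Both maxima exist: the expressions take values above $1$, and tend to $1$ as $k\to\infty$, $x\to0$ or $x\to\infty$.

\begin{proposition}\label{p-beta}
Let $G^p$ be a PrAG and $\sigma\in\{st,pr\}$.
\begin{enumerate}
\item If $p(v)\leq\rho$ for all $v$, then $M_\sigma(G^p)\leq\beta(\rho)^n$. The bound is attained whenever a maximizing $k$ divides $n$.
\item For arbitrary $p$, $M_\sigma(G^p)\leq\beta_0^{\,\mu(A)}$. No smaller base has this property.
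\end{enumerate}
\end{proposition}

\begin{proof}
The factor $\mu(K)+Q(K)$ is nondecreasing in each $p(v)$. So in the first case it is at most $|K|\rho+(1-\rho)^{|K|}\leq\beta(\rho)^{|K|}$, with equality for a block of maximizing size whose probabilities equal $\rho$. In general it is at most $\mu(K)+e^{-\mu(K)}\leq\beta_0^{\,\mu(K)}$. Both bounds follow from Proposition \ref{p-pr}.

Let $x$ attain $\beta_0$. A clique of $k\geq x$ arguments, each of probability $x/k$, has $\mu(A)=x$. Its mass $x+(1-x/k)^k$ tends to $\beta_0^{\,x}$ as $k\to\infty$.\qed
\end{proof}

Since $\beta_0>3^{1/3}\approx1.442$, the classical bound becomes false if the number of arguments is simply replaced by its expectation.

\subsection{Complete semantics}
Under complete semantics there are two obstacles. First, $p(E^{co})$ is not a simple product, and is even $\#P$-hard to compute \cite{Fazzinga}. Second, symmetrization can destroy complete extensions. The graph $a\leftrightarrow b\leftrightarrow c\leftrightarrow d$ has six of them. Turning $b$ into a copy of $c$, or $c$ into a copy of $b$, gives a triangle and an isolated argument, which have only four.

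To deal with the first obstacle, we count other sets in place of the extensions.

\begin{definition}
For $s\in S\subseteq A$, the set of private attackers of $s$ with respect to $S$ is $D_S(s)=s^-\setminus(S\setminus\{s\})^-$. The set $S$ is irredundant if it is conflict-free and $D_S(s)\neq\emptyset$ for all $s\in S$.
\end{definition}

The terms are borrowed from the theory of domination in graphs. Recall that a family $\mathcal F$ of subsets of a finite set \textit{shatters} $S$ if every subset of $S$ equals $E\cap S$ for some $E\in\mathcal F$. Pajor's form of the Sauer--Shelah lemma states that $\mathcal F$ shatters at least $|\mathcal F|$ sets \cite{Pajor,Anstee}.

\begin{proposition}\label{p-irr}
An argument graph has at most as many complete extensions as irredundant sets. Consequently, for every PrAG,
\begin{equation}\label{eq-irr}
M_{co}(G^p)\leq\sum_{S\ \textup{conflict-free}}\ \prod_{s\in S}p(s)\bigl(1-Q(D_S(s))\bigr).
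\end{equation}
\end{proposition}

\begin{proof}
Let $S$ be shattered by $\Ext_{co}(G)$. Then $S$ lies in a complete extension, so it is conflict-free. For $s\in S$, choose a complete extension $E$ with $E\cap S=S\setminus\{s\}$. Since $s\notin E$, the set $E$ does not defend $s$, so some attacker $u$ of $s$ is not attacked by $E$. Since $E$ is admissible, $u$ attacks no member of $E$. Hence $u\in D_S(s)$. Thus every shattered set is irredundant, and Pajor's lemma gives the first statement.

A conflict-free set $S$ of $G$ is an irredundant set of $G_{\downarrow\rA}$ exactly when $S\subseteq\rA$ and $\rA$ meets each $D_S(s)$. The sets $D_S(s)$ are pairwise disjoint and disjoint from $S$. So this event has the probability displayed in (\ref{eq-irr}), and we conclude by taking expectations.\qed
\end{proof}

By (\ref{eq-clco}), inequality (\ref{eq-irr}) is an equality for clique unions. Now fix $0<\rho\leq1$, and for integers $k\geq1$ put
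\[
g(k)=\rho\bigl(1-(1-\rho)^{k-1}\bigr),\qquad
\gamma=\gamma(\rho)=\max_{k\geq1}\,(1+k\,g(k))^{1/k}.
\]
The last expression equals $1$ at $k=1$, exceeds $1$ at $k=2$, and tends to $1$. So the maximum exists, $\gamma>1$, and every maximizing $k$ is at least $2$.

The second obstacle is reflected in the concavity of $g$: additional private attackers bring diminishing returns. We therefore replace $g$ by a geometric sequence. The next proposition shows that this can be done without raising the best rate achieved by a clique.

\begin{proposition}\label{p-sand}
There exist $c>0$ and $\theta>1$ such that, for all integers $k\geq1$,
\[
g(k)\leq c\,\theta^k\leq\frac{\gamma^k-1}{k}.
\]
\end{proposition}

\begin{proof}
Put $h(k)=(\gamma^k-1)/k$. By the definition of $\gamma$, we have $g\leq h$, and $g(\ell)=h(\ell)$ for some $\ell\geq2$. Let $u_k=g(k+1)/g(k)$, with $u_1=\infty$, and $w_k=h(k+1)/h(k)$.

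The differences $g(k+1)-g(k)=\rho^2(1-\rho)^{k-1}$ are nonincreasing. By the inequality of arithmetic and geometric means, $g(k-1)g(k+1)\leq g(k)^2$ for $k\geq2$. So $(u_k)$ is nonincreasing. On the other hand, $h(k)=\int_0^{\ln\gamma}e^{kx}\,dx$. So $w_k>1$, and $(w_k)$ is nondecreasing by the Cauchy--Schwarz inequality.

Since $g\leq h$ with equality at $\ell$, we have $u_\ell\leq w_\ell$ and $w_{\ell-1}\leq u_{\ell-1}$. Therefore $\theta=\max\{u_\ell,w_{\ell-1}\}>1$ satisfies
\[
u_k\leq\theta\leq w_k\quad(k\geq\ell),\qquad\quad w_k\leq\theta\leq u_k\quad(k<\ell).
\]
Moving from $\ell$ in either direction, we obtain $g(k)\leq g(\ell)\theta^{k-\ell}\leq h(k)$ for all $k$. Take $c=g(\ell)\theta^{-\ell}$.\qed
\end{proof}

We can now apply Proposition \ref{p-sym}, with an auxiliary probability determined by $\theta$ in place of the given ones.

\begin{proposition}\label{p-co}
Let $0<\rho\leq1$, and let $G^p$ be a PrAG with $p(v)\leq\rho$ for all $v$. Then
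\[
M_{co}(G^p)\leq\gamma(\rho)^n.
\]
Equality holds if and only if $p(v)=\rho$ for all $v$ and $G$ is a clique union in which every block size attains the maximum defining $\gamma(\rho)$.
\end{proposition}

\begin{proof}
Let $H$ be the conflict graph of $G$, and take $c,\theta$ from Proposition \ref{p-sand}. Let $S$ be conflict-free, and put $k_s=1+|D_S(s)|$. The sets $\{s\}\cup D_S(s)$ are disjoint subsets of $N[S]$, so $\sum_{s\in S}k_s\leq|N[S]|$. Hence
\begin{equation}\label{eq-term}
\prod_{s\in S}p(s)\bigl(1-Q(D_S(s))\bigr)\leq\prod_{s\in S}g(k_s)\leq\prod_{s\in S}c\,\theta^{k_s}\leq c^{|S|}\theta^{|N[S]|}.
\end{equation}
Let $r$ be the constant probability $1-1/\theta$, and let $\lambda=c/r$. Conflict-free sets are independent in $H$. So Propositions \ref{p-irr}, \ref{p-sym} and \ref{p-sand} give
\begin{eqnarray*}
M_{co}(G^p)&\leq&\sum_{S\ \mathrm{independent\ in}\ H}c^{|S|}\theta^{|N[S]|}\ =\ \theta^n\,Z_\lambda(H,r)\\
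&\leq&\theta^n\max_\Part\prod_{K\in\Part}\bigl(c\,|K|+\theta^{-|K|}\bigr)\\
&=&\max_\Part\prod_{K\in\Part}\bigl(1+|K|\,c\,\theta^{|K|}\bigr)\ \leq\ \gamma^n.
\end{eqnarray*}

Suppose that equality holds. Every term $c^{|S|}\theta^{|N[S]|}$ is positive. So every independent set $S$ of $H$ is conflict-free, and gives equality throughout (\ref{eq-term}). In particular, there are no self-attacks. Since $\theta>1$, every member of $N[S]\setminus S$ is a private attacker of some member of $S$.

Taking $S=\{v\}$ shows that $p(v)=\rho$ and that every neighbour of $v$ attacks $v$. So all attacks are mutual. Taking for $S$ two nonadjacent arguments shows that they have no common neighbour, as it would attack both. Hence $G$ is a clique union. By (\ref{eq-clco}), its mass is $\prod_K(1+|K|\,g(|K|))$. This equals $\gamma^n$ exactly when every block size is maximizing, which also proves the converse.\qed
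\end{proof}

If a maximizing size $\ell$ does not divide $n$, one can take $\lfloor n/\ell\rfloor$ cliques of size $\ell$ and leave the other arguments isolated. So for every $n$, the bound is attained up to a factor $\gamma(\rho)^{\ell-1}$, which does not depend on $n$.

For $0<\rho<1$, both $\beta(\rho)$ and $\gamma(\rho)$ are strictly below the bases in (\ref{eq-avg}). Indeed, with positive probability exactly one argument of an optimal clique appears, and for that subgraph the classical bounds are strict. Table \ref{tab} lists some values.

\begin{table}[!htp]
\begin{center}
\begin{tabular}{|c||c|c|c||c|c|c|}
\hline
&\multicolumn{3}{c||}{stable, preferred}&\multicolumn{3}{c|}{complete}\\
$\rho$&best $k$&$\beta(\rho)$&base in (\ref{eq-avg})&best $k$&$\gamma(\rho)$&base in (\ref{eq-avg})\\
\hline
1&3&1.442&1.442&2&1.732&1.732\\
0.8&3&1.340&1.354&2&1.510&1.586\\
0.5&5&1.204&1.221&4&1.288&1.366\\
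0.2&12&1.078&1.088&8&1.108&1.146\\
\hline
\end{tabular}
\caption{Optimal clique sizes and growth rates of the total mass (rounded)}\label{tab}
\end{center}
\end{table}

\section{Minimal total mass under stable semantics}
We turn to the second research problem. Let
\[
p_\exists(G^p)=\Pr[\Ext_{st}(G_{\downarrow\rA})\neq\emptyset].
\]
Since $p_\exists(G^p)\leq M_{st}(G^p)$, it is enough to bound $p_\exists$ from below.

Call $G$ \textit{oriented} if it has neither self-attacks nor mutual attacks. In an oriented graph, the sets $\{v\}$, $v^-$, $v^+$ and $I(v)$ partition $A$. A \textit{tournament} is an oriented graph in which any two distinct arguments are in conflict. It is \textit{balanced} (regular or almost regular) if $|v^+|$ and $|v^-|$ differ by at most $1$ for every $v$.

\begin{example}\label{ex-tour}
Balanced tournaments exist for every $n$. For odd $n$, place the arguments on a circle and let each attack the next $(n-1)/2$. For even $n$, delete one argument from the construction for $n+1$.

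A nonempty subgraph of a tournament has a stable extension exactly when one of its arguments is unattacked, and the extension is then unique. So, if all probabilities equal $\rho$ and $q=1-\rho$, a tournament has $p_\exists=M_{st}=q^n+\rho\sum_vq^{|v^-|}$. For a balanced tournament this is
\begin{equation}\label{eq-tau}
\tau_n(\rho)=q^n+\frac{n\rho}{2}\Bigl(q^{\lfloor(n-1)/2\rfloor}+q^{\lceil(n-1)/2\rceil}\Bigr).
\end{equation}
\end{example}

In a general graph, a subgraph may have several unattacked arguments, and summing over them counts it several times. We compensate for this with a weight. Call $v\in X$ a \textit{source} of $X$ if $v^-\cap X=\emptyset$, and let $s(X)$ be the number of sources. Define
\[
\omega(X)=\begin{cases}2^{-s(X)}&\mbox{if $G_{\downarrow X}$ has a stable extension,}\\0&\mbox{otherwise.}\end{cases}
\]

\begin{proposition}\label{p-source}
Let $G$ be oriented, let $v$ be a source of $X$, and let $X'=X\cap I(v)$. If $\omega(X')>0$, then $G_{\downarrow X}$ has a stable extension. Moreover, $\omega(X')\leq2\,\omega(X)$ and $\omega(X')\leq1/s(X)$.
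\end{proposition}

\begin{proof}
We may assume that $G_{\downarrow X'}$ has a stable extension $E$. Since $X=\{v\}\cup(X\cap v^+)\cup X'$, the set $E\cup\{v\}$ is stable in $G_{\downarrow X}$. Every source of $X$ other than $v$ lies in $X'$ and is a source of $X'$. So $s(X)\leq1+s(X')\leq2^{s(X')}$, which gives both inequalities.\qed
\end{proof}

Assume now that $p(v)<1$ for all $v$. Put $t(v)=-\ln(1-p(v))$ and $t(X)=\sum_{v\in X}t(v)$, so that $Q(X)=e^{-t(X)}$. For every $U\subseteq A$,
\begin{equation}\label{eq-bal}
\sum_{v\in U}t(v)\bigl(t(v^+\cap U)-t(v^-\cap U)\bigr)=0,
\end{equation}
because each attack inside $U$ occurs once with each sign. Let $W(U)=\mathbb E\,\omega(\rA\cap U)$. The following induction is a probabilistic version of one used by Harutyunyan, Le, Newman and Thomass\'e \cite[Lemmas 2.1 and 2.2]{HLNT}.

\begin{proposition}\label{p-W}
Let $G$ be oriented, with $p(v)<1$ for all $v$. Then $W(U)\geq\sqrt{Q(U)}$ for all $U\subseteq A$. If $U\neq\emptyset$, then $W(U)\geq\cosh(t(v)/2)\sqrt{Q(U)}$ for some $v\in U$.
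\end{proposition}

\begin{proof}
We use induction on $|U|$, starting from $W(\emptyset)=1$. Let $U\neq\emptyset$. Some $v\in U$ satisfies $t(v^-\cap U)\leq t(v^+\cap U)$. This is trivial if $t$ vanishes on $U$, and otherwise follows from (\ref{eq-bal}). For this $v$ we have $Q(v^-\cap U)\geq Q(v^+\cap U)$, and so
\[
Q(v^-\cap U)\sqrt{Q(I(v)\cap U)}\geq\sqrt{Q(U\setminus\{v\})}.
\]
Consider the two disjoint events that $v$ does not appear and that $v$ is a source of $\rA\cap U$. The second is independent of $\rA\cap I(v)$. By Proposition \ref{p-source} and the induction hypothesis,
\begin{eqnarray*}
W(U)&\geq&(1-p(v))\,W(U\setminus\{v\})+\tfrac12\,p(v)\,Q(v^-\cap U)\,W(I(v)\cap U)\\
&\geq&\bigl(1-\tfrac12\,p(v)\bigr)\sqrt{Q(U\setminus\{v\})}\ =\ \cosh(t(v)/2)\sqrt{Q(U)}.
\end{eqnarray*}
Since $\cosh\geq1$, both statements follow.\qed
\end{proof}

Summing over the possible sources now gives the lower bounds.

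\begin{proposition}\label{p-min}
Let $G^p$ be a PrAG without self-attacks, with $p(v)<1$ for all $v$.
\begin{enumerate}
\item With $z=Q(A)$, it holds that $M_{st}(G^p)\geq p_\exists(G^p)\geq z+\sqrt z\,\ln(1/z)$. For each $z\in(0,1)$, this is the infimum of both quantities over all such PrAGs with $Q(A)=z$.
\item If all probabilities equal $\rho$, then $M_{st}(G^p)\geq p_\exists(G^p)\geq\tau_n(\rho)$. Balanced tournaments give equality throughout.
\end{enumerate}
\end{proposition}

\begin{proof}
Deleting one attack from each mutual pair does not change the conflict-free sets, and creates no new stable extension in any subgraph. So we may assume that $G$ is oriented.

For nonempty $X$, consider the sum of $\omega(X\cap I(v))$ over the sources $v$ of $X$. By Proposition \ref{p-source}, it is at most $1$, and it is $0$ if $G_{\downarrow X}$ has no stable extension. Taking expectations and adding the empty subgraph, we get
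\[
p_\exists(G^p)\geq z+\sum_{v\in A}p(v)\,Q(v^-)\,W(I(v)).
\]
Put $\delta_v=(t(v^+)-t(v^-))/2$ and $\kappa_v=W(I(v))/\sqrt{Q(I(v))}$. Since $z=(1-p(v))\,Q(v^-)\,Q(v^+)\,Q(I(v))$, the inequality becomes
\begin{equation}\label{eq-low}
p_\exists(G^p)\geq z+\sqrt z\,\sum_{v\in A}\frac{p(v)}{\sqrt{1-p(v)}}\,\kappa_v\,e^{\delta_v}.
\end{equation}
By Proposition \ref{p-W}, $\kappa_v\geq1$.

(1) We have $p(v)/\sqrt{1-p(v)}=2\sinh(t(v)/2)\geq t(v)$ and $e^{\delta_v}\geq1+\delta_v$. So the sum in (\ref{eq-low}) is at least $\sum_vt(v)(1+\delta_v)$. By (\ref{eq-bal}), this equals $t(A)=\ln(1/z)$. For sharpness, take balanced tournaments with $\rho=1-z^{1/n}$. Then (\ref{eq-tau}) tends to $z+\sqrt z\ln(1/z)$ as $n\to\infty$.

(2) Let $q=1-\rho=e^{-2\eta}$ and $d_v=|v^+|-|v^-|$, so that $\sum_vd_v=0$. Now (\ref{eq-low}) reads
\[
p_\exists(G^p)\geq q^n+\rho\,q^{(n-1)/2}\sum_{v\in A}\kappa_v\,e^{\eta d_v}.
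\]
The last sum is at least $\sum_v(1+\eta d_v)=n$, which settles the case of odd $n$. For even $n$, we claim that
\[
\kappa_v\,e^{\eta d_v}\geq\cosh\eta+d_v\sinh\eta.
\]
If $|d_v|\geq1$, this follows from the convexity of $d\mapsto e^{\eta d}$, since the right side is its secant through $d=-1$ and $d=1$. If $d_v=0$, then $|I(v)|=n-1-2|v^-|$ is odd. So $I(v)\neq\emptyset$, and $\kappa_v\geq\cosh\eta$ by Proposition \ref{p-W}. Thus the sum is at least $n\cosh\eta=\frac n2(q^{-1/2}+q^{1/2})$, which gives (\ref{eq-tau}). Equality for balanced tournaments was shown in Example \ref{ex-tour}.\qed
\end{proof}

\begin{example}
Take $\rho=1/2$ and $n$ odd. Every argument graph without self-attacks has at least $1+n\,2^{(n-1)/2}$ induced subgraphs with a stable extension, and a regular tournament has exactly this many.
\end{example}

\section{Computational properties}
To obtain all the values $p(E^\sigma)$, the possible worlds approach builds a table that lists the extensions of every induced subgraph, such as Table 1 of \cite{Liao}. The number of entries is
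\[
T_\sigma(G)=\sum_{X\subseteq A}|\Ext_\sigma(G_{\downarrow X})|.
\]

\begin{proposition}\label{p-table}
For every argument graph,
\[
T_{st}(G)\leq T_{pr}(G)\leq81^{n/5}\qquad\mbox{and}\qquad T_{co}(G)\leq44^{n/4}.
\]
The first bound is attained when $5$ divides $n$, and the second when $4$ divides $n$, by clique unions with blocks of size $5$ and $4$ respectively.
\end{proposition}

\begin{proof}
With all probabilities equal to $1/2$, we have $T_\sigma=2^nM_\sigma$. By Propositions \ref{p-beta} and \ref{p-co}, it remains to evaluate two constants.

First, $2\beta(1/2)=\max_ka_k^{1/k}$, where $a_k=k2^{k-1}+1$. The values $a_1,\dots,a_4$ are $2,5,13,33$, each below $2.4^k$, whereas $a_5=81>2.4^5$. For $k\geq5$ we have $a_{k+1}/a_k\leq2(k+1)/k\leq2.4$. So the maximum is at $k=5$.

Second, $2\gamma(1/2)=\max_kb_k^{1/k}$, where $b_k=(k+2)2^{k-1}-k$. The values $b_1,\dots,b_4$ are $2,6,17,44$, and $b_k^4<44^k$ for $k\leq3$. For $k\geq4$ we have $2.5\,b_k-b_{k+1}=(k-2)2^{k-2}-1.5k+1>0$. Since $2.5^4<44$, the maximum is at $k=4$.\qed
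\end{proof}

The two bases are about $2.408$ and $2.576$. The classical bounds give $1+3^{1/3}\approx2.442$ and $1+3^{1/2}\approx2.732$.

On the one hand, this quantifies a saving made by characterizing subgraphs. In the formulas for $p(E^{co})$ and $p(E^{pr})$ in \cite[Propositions 8 and 9]{Liao}, each summand corresponds to a set $B'\subseteq I(E)$ without sources. The pair $(E,B')$ is determined by $E\cup B'$, because $E$ is the set of sources of this union. So, over all conflict-free sets $E$, each formula has at most $2^n$ summands, exponentially fewer than the largest table has entries. This comparison counts summands and ignores the time needed to find them.

On the other hand, if all attacks are mutual and there are no self-attacks, stable extensions are maximal independent sets. So the induced subgraphs of an undirected graph have at most $81^{n/5}$ maximal independent sets in total. These are the sets examined by Lawler's algorithm for the chromatic number \cite{Lawler}, whose customary bound is $(1+3^{1/3})^n$. If they are listed with polynomial delay \cite{Tsukiyama}, its worst-case running time is therefore $81^{n/5}$ up to polynomial factors. This makes the analysis of that algorithm tight, although faster colouring algorithms are known \cite{BHK}.

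\section{Related work}
We are not aware of earlier sharp bounds on the total mass when arguments are uncertain. The closest work falls into four groups.

\paragraph{Probabilities of extensions}
Fazzinga, Flesca and Parisi \cite{Fazzinga} classified the complexity of computing one value $p(E^\sigma)$. Exact algorithms were given in \cite{Liao}, in terms of remaining arguments, and by Popescu and Wallner \cite{Popescu}, in terms of tree-width. Our starting point was to sum the formula of \cite{Liao} for stable semantics over all $E$. In the model of Li, Oren and Norman \cite{Li}, attacks are uncertain too. Our inequalities for $M_\sigma$ and $p_\exists$ in Propositions \ref{p-pr}, \ref{p-beta}, \ref{p-co} and \ref{p-min} carry over to that model, by first sampling the attack relation and then averaging over it.

\paragraph{Numbers of extensions}
Baumann and Strass \cite{BS13} determined the maximal number of stable extensions. They also considered averages over graphs with a given number of attacks, whereas we average over the subgraphs of a worst-case graph. Dunne et al.\ \cite{Dunne} treated further semantics, including preferred. For complete semantics, Ulbricht \cite{Ulbricht} proved the conjecture of \cite{BS15} by means of the modularization property. All of this work concerns certain arguments. Proposition \ref{p-co} extends the bound $3^{n/2}$ to every $\rho$ by a different method. At $\rho=1$, it does not recover the slightly smaller exact value that \cite{Ulbricht} gives for odd $n$.

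\paragraph{Maximal independent sets}
Eppstein \cite{Eppstein} and Byskov \cite{Byskov} refined the theorem of Moon and Moser by restricting the size of the sets, and they too find unions of cliques to be extremal. Their colouring algorithms are analyzed by applying such bounds to each subgraph separately. Eppstein asked, for his own algorithm, whether all the subgraphs can really be worst cases. Proposition \ref{p-table} answers the corresponding question for Lawler's algorithm.

\paragraph{Kernels and tournaments}
Stable extensions are the kernels of a digraph, up to the convention on the direction of arcs. Harutyunyan et al.\ \cite{HLNT} showed that every vertex-weighted oriented graph has an independent set which, together with its out-neighbours, carries at least half of the weight. Proposition \ref{p-W} follows their choice of a vertex in the induction. The weight $\omega$ and the summation over sources are what lead to the exact minimum. That balanced tournaments have the most directed triangles among tournaments goes back to Kendall and Babington Smith \cite{Kendall}. The directed triangle is the smallest loopless digraph without a kernel, and Proposition \ref{p-min} takes all such subgraphs into account.

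\section{Conclusions and future work}
We have bounded the sum of the probabilities of all extensions of a PrAG. Clique unions maximize it under stable and preferred semantics, for arbitrary probabilities. Under complete semantics they give the optimal growth rate, for every upper bound $\rho$ on the probabilities. Without self-attacks and with equal probabilities, balanced tournaments minimize it under stable semantics.

Three questions are left open. First, we do not know whether some clique union maximizes $M_{co}$ exactly for every $n$ and every assignment $p$. Second, does $M_{co}(G^p)\leq3^{\mu(A)/2}$ always hold? By Proposition \ref{p-beta}, the analogous inequality with $3^{\mu(A)/3}$ fails under preferred semantics. Third, it would be interesting to know whether a tournament minimizes $p_\exists$ among graphs without self-attacks for every assignment of unequal probabilities.

\end{document}
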